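# On the most efficient scale M-estimates under bounds on the whole maximum bias function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hampel's problem asks for the most efficient M-estimate whose maxbias curve has a bounded slope at zero. We solve the version in which the explosion and implosion curves are bounded at every fraction of contamination, for scale M-estimates with monotone bounded score at the normal model. The solution is unique, and we characterize it by a Laplace transform of a measure carried by the points where the curves touch their bounds. This identifies all the estimates in the class that are admissible for efficiency and the two curves together. Huber's score is admissible, while the biweight, Cauchy and Welsch scores are not. An admissible estimate either has a finite explosion breakdown rate or explodes at least as fast as the inverse square root of the distance to its explosion breakdown point. Finally, for breakdown point 1/2, we give a family of bounds for which constraining only the sensitivity and the breakdown rates is a poor approximation, and we compute the sharp exponents of both efficiency losses.

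## 1. Introduction

Let $Y_1,\dots,Y_n$ be the absolute values of observations which follow the $N(0,\sigma^2)$ distribution, except for a fraction $\epsilon$ whose distribution is arbitrary. A scale M-estimate $S_n$ (Huber, 1964) solves
$$n^{-1}\sum_{i=1}^n\chi(Y_i/S_n)=b,$$
where the score $\chi$ increases from 0 to 1. The largest and smallest asymptotic values of $S_n/\sigma$ over all contaminations are the explosion and implosion maxbias curves, $B^+_\chi(\epsilon)$ and $B^-_\chi(\epsilon)$.

These curves are usually summarized by the gross error sensitivity and the breakdown point (Hampel, 1974). Berrendero, Romo and Zamar (1995), henceforth BRZ, added the *breakdown rate*: the limiting ratio, at the breakdown point, of a curve to that of a baseline estimate. They showed that the explosion rate is governed by the behavior of $\chi$ near zero. If $\chi$ has *local order* $k$, that is, $\chi(y)\sim Cy^k$ with $C>0$, then $B_\chi^+$ grows like $(b-\epsilon)^{-1/k}$. See also Berrendero, Mazzi, Romo and Zamar (1998).

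In their last section BRZ consider maximizing the efficiency under restrictions on the entire maxbias curve. They regard this problem as unsolvable, because it has infinitely many constraints. As an approximation they suggest constraining only the sensitivity and the breakdown rate. The complete problem also arises whenever one asks if a given score can be improved.

**Example 1.** BRZ compare seven scores with breakdown point 1/2. Tukey's biweight is more efficient than Huber's score (53.9% against 50.6%), but it explodes 1.16 times as fast, so neither is better on all counts. Is there a score which beats one of them in efficiency and, at every $\epsilon$, in both curves? We will see that there is one for the biweight and none for Huber's score. In fact Huber's is the only one of the seven that cannot be beaten.

We work throughout with monotone bounded scores at the normal model. Theorem 1 solves the complete problem for arbitrary bounds. Theorem 2 derives from it the class of all admissible scores, which shows exactly how far the explosion rates of BRZ can be improved at no cost. A score of local order $2<k<\infty$ can always be replaced by a more efficient one, with curves nowhere worse, whose explosion is only of order $\sqrt{\log(1/(b-\epsilon))}$. For every $0<k\le2$, on the other hand, there is a score of local order $k$ that cannot be improved at all. Theorem 3 shows that the approximation suggested by BRZ can be far from the complete problem.

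The use of Lagrange multipliers to obtain truncated optimal scores goes back to Hampel (1968). The closest earlier result that we know is due to Martin and Zamar (1993), who minimized the maximum bias of location M-estimates at one fixed $\epsilon$ under an efficiency constraint. Fraiman, Yohai and Zamar (2001) optimized functions of bias and variance, also for location at a fixed $\epsilon$. Croux (1994) showed that scale M-estimates with breakdown point 1/2 can have efficiency arbitrarily close to one. Berrendero, Mendes and Tyler (2007) improved regression S-estimates in both maxbias and efficiency by moving to a different class of estimates. Our passage from finitely many constraints to a limiting measure follows the pattern of the classical complete class theorems of decision theory.

Section 2 solves the complete problem and Section 3 describes the admissible scores. Section 4 examines the approximation, and Section 5 contains some final remarks. The proofs are in the Appendix.

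## 2. Efficiency under bounds on the maxbias curves

### 2.1 Scale M-estimates

By equivariance we take $\sigma=1$. Let $Y$ be the absolute value of a standard normal variable, with density $f$ and tail $Q(y)=P(Y>y)$. Fix $0<b<1$. We write $E\chi$ for $E\chi(Y)$, and we identify functions that agree almost everywhere.

**Assumption 1.** The score $\chi:(0,\infty)\to[0,1]$ is nondecreasing and right continuous, with $\chi(0+)=0$, $\chi(\infty)=1$ and $E\chi=b$.

Let $C_b$ be the class of these scores. Put
$$h_\chi(s)=E\chi(Y/s)=E\chi L_s,\qquad L_s(y)=s\,e^{(1-s^2)y^2/2}.$$
The function $h_\chi$ is smooth and decreases strictly from 1 to 0, with $h_\chi(1)=b$. Martin and Zamar (1989) showed that
$$h_\chi(B^+_\chi(\epsilon))=\frac{b-\epsilon}{1-\epsilon}\quad(0<\epsilon<b),\qquad h_\chi(B^-_\chi(\epsilon))=\frac{b}{1-\epsilon}\quad(0<\epsilon<1-b).\tag{1}$$
Define
$$\kappa(\chi)=-h_\chi'(1)=E\chi(Y)(Y^2-1),\qquad V(\chi)=\operatorname{Var}\chi(Y).$$
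Both are positive. The asymptotic variance is $V/\kappa^2$, and the efficiency and the gross error sensitivity are
$$\operatorname{eff}(\chi)=\frac{\kappa(\chi)^2}{2V(\chi)}=\operatorname{corr}^2(\chi(Y),Y^2),\qquad \gamma(\chi)=\frac{\max(b,1-b)}{\kappa(\chi)}.$$

The baseline is the jump score $\chi_a(y)=1\{y\ge a\}$, where $Q(a)=b$. Its curves $B_a^\pm$ are the best in $C_b$ at every $\epsilon$ (Martin and Zamar, 1989). The breakdown rates $BR^+(\chi)$ and $BR^-(\chi)$ are the limits of $B_\chi^+/B_a^+$ as $\epsilon\to b$ and of $B^-_\chi/B_a^-$ as $\epsilon\to1-b$. We also write
$$m=\inf\{y:\chi(y)>0\},\qquad M=\sup\{y:\chi(y)<1\},\qquad I=\int_0^\infty(1-\chi(y))\,dy.$$
BRZ found that $BR^+=a/m$ and $BR^-=a/I$. These formulas hold throughout $C_b$ (see Lemma 1).

### 2.2 The optimal score

A *band* is a pair of functions $u:(0,b)\to[1,\infty)$ and $\ell:(0,1-b)\to(0,1]$. No regularity is required. We want to maximize the efficiency over
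$$\mathcal F=\{\chi\in C_b:\ B_\chi^+(\epsilon)\le u(\epsilon)\text{ and }B^-_\chi(\epsilon)\ge\ell(\epsilon)\text{ for all }\epsilon\}.$$
If $\mathcal F$ is not empty it contains $\chi_a$. The problem is trivial when it contains nothing else.

Given $\chi\in\mathcal F$, we index the constraints by the height $t\ne1$ of its curves. Set $r(t)=u(\epsilon)$ if $t=B_\chi^+(\epsilon)$, and $r(t)=\ell(\epsilon)$ if $t=B^-_\chi(\epsilon)$. The slack at height $t$ is
$$d(t)=\frac{|\log r(t)-\log t|}{\min(1,|\log t|)}.$$
The *contact set* $\Gamma(\chi)$ consists of the $s\in[0,\infty]$ for which there is a sequence $t_n\to s$, possibly constant, with $t_n\neq1$ and $d(t_n)\to0$. It is closed.

For a continuous band, a point $s\notin\{0,1,\infty\}$ belongs to $\Gamma(\chi)$ when a curve touches the band at height $s$. The three exceptional points correspond to the usual summaries. Provided the relevant limits exist:

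- $1\in\Gamma(\chi)$ when a curve has the same slope at zero as its bound;
- $\infty\in\Gamma(\chi)$ when $u/B_\chi^+\to1$ at explosion;
- $0\in\Gamma(\chi)$ when $\ell/B^-_\chi\to1$ at implosion.

**Theorem 1.** *Suppose that $\mathcal F$ contains more than one score.*

*(a) $\mathcal F$ has a unique most efficient member, and it is not $\chi_a$.*

*(b) A score $\chi\in\mathcal F$ is that member if and only if*
$$\chi(y)=1\{y\ge m\}\,\min\Big\{1,\ j+\int_m^y t\,w(t)\,dt\Big\},\tag{2}$$
*where the integral is finite and*
$$w(t)=\frac{2V(\chi)}{\kappa(\chi)}+\int e^{(1-s^2)t^2/2}\,\nu(ds).\tag{3}$$
*Here $\nu$ is a nonnegative measure on $\Gamma(\chi)\setminus\{\infty\}$, and $0\le j<1$, with $j=0$ unless $m>0$ and $\infty\in\Gamma(\chi)$.*

*(c) For this $\chi$ and every $\xi\in\mathcal F$,*
$$\operatorname{eff}(\xi)\le\operatorname{corr}^2(\xi(Y),\chi(Y))\,\operatorname{eff}(\chi).$$

Each kind of constraint produces its own term in the optimal score. A binding sensitivity adds a multiple of $y^2$, as in Hampel's solution. A binding implosion rate adds a multiple of $e^{y^2/2}$, and contact at height $s$ adds a multiple of $L_s$. A binding explosion rate is the only constraint that can produce a discontinuity. The theorem also shows that $w\ge2V/\kappa>0$, so the optimal score reaches 1 at a finite point.

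## 3. Admissible scale M-estimates

We say that $\xi\ne\chi$ *dominates* $\chi$ if $B^+_\xi\le B_\chi^+$ and $B_\xi^-\ge B_\chi^-$ at every $\epsilon$, and $\operatorname{eff}(\xi)\ge\operatorname{eff}(\chi)$. A score is *admissible* if no score dominates it. Nothing is lost by keeping $b$ fixed, since the two curves break down at $b$ and $1-b$, and changing $b$ makes one of them break down earlier.

**Theorem 2.** *(a) A score $\chi\in C_b$ is admissible if and only if $\chi=\chi_a$, or $\chi$ has the form (2)–(3) for some $j\in[0,1)$ and some nonnegative measure $\nu$ on $[0,\infty)$.*

*(b) Every inadmissible score is dominated by a strictly more efficient admissible score. It is also dominated by a score which is strictly better in efficiency and in both curves at every $\epsilon>0$ at which they are defined by (1).*

This gives a simple test. If $\chi\ne\chi_a$ is admissible, then $M<\infty$, and the weight function $w(y)=\chi'(y)/y$ on $(m,M)$ extends to a real analytic function on $(m,\infty)$ which is bounded away from zero.

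**Corollary 1.** *For all values of the tuning constants, Huber's score is admissible and the other six scores in Table 1 are not.*

| Score | $\chi(y)$ | Admissible | Reason |
|---|---|---|---|
| Huber | $\min(y^2/c^2,1)$ | yes | $\nu$ is a point mass at 1 |
| Biweight | $1-(1-y^2/c^2)_+^3$ | no | $w(M-)=0$ |
| Quartic | $\min(y^4/c^4,1)$ | no | $w(0+)=0$ |
| Linear | $\min(y/c,1)$ | no | the extension $1/(cy)$ of $w$ tends to 0 |
| Cauchy | $y^2/(y^2+c^2)$ | no | $M=\infty$ |
| Welsch | $1-e^{-y^2/c}$ | no | $M=\infty$ |
| Croux | linear, then quadratic, then 1 | no | not analytic on $(m,M)$ |

*Table 1. The seven scores compared by BRZ.*

The explosion rates of BRZ favor a large local order. The next result shows that every finite order above 2 is wasteful, and that the threshold 2 is exact.

**Corollary 2.** *(a) If $\chi\in C_b$ is admissible, then either $BR^+(\chi)<\infty$ or*
$$\liminf_{\epsilon\to b}\,(b-\epsilon)B^+_\chi(\epsilon)^2\ge(1-b)\,V(\chi)/\kappa(\chi)>0.$$

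*(b) Every score of local order $2<k<\infty$ is dominated by a strictly more efficient score with finite explosion breakdown rate.*

*(c) For every $0<k\le2$, the class $C_b$ contains an admissible score of local order $k$.*

REMARK 1. The measure $\nu$ is determined by $\chi$, by the uniqueness of Laplace transforms. For the scores constructed in part (c) with $k<2$, it has a positive density on $(1,\infty)$. Thus a continuum of constraints can carry weight in the solution.

## 4. Bounds on the sensitivity and the breakdown rates only

The approximation suggested by BRZ replaces $\mathcal F$ by
$$\Sigma=\{\chi\in C_b:\ \gamma(\chi)\le\gamma_1,\ BR^+(\chi)\le R^+,\ BR^-(\chi)\ge R^-\},$$
where $\gamma_1$ and $R^+$ are finite and $R^->0$. This problem is also covered by Theorem 1.

**Corollary 3.** *If $\Sigma$ contains more than one score, it has a unique most efficient member, which has the form*
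$$\chi(y)=1\{y\ge m\}\min\{1,\ \alpha_0+\alpha_1y^2+\alpha_2e^{y^2/2}\},\qquad\alpha_1>0,\ \alpha_2\ge0.$$

To test the approximation, take $b=1/2$ and let $\gamma_0=\gamma(\chi_a)=1/(2af(a))\approx1.166$. A natural global requirement is that the bias of $\log S_n$ never exceed $K$ times its minimax value. This means $\rho(\chi)\le K$, where
$$\rho(\chi)=\sup_{0<\epsilon<1/2}\max\left\{\frac{\log B_\chi^+(\epsilon)}{\log B_a^+(\epsilon)},\ \frac{\log B_\chi^-(\epsilon)}{\log B_a^-(\epsilon)}\right\}.$$
We also keep the breakdown rates bounded, by using the band
$$u=\min\{(B_a^+)^K,\ RB_a^+\},\qquad\ell=\max\{(B_a^-)^K,\ B_a^-/R\}.\tag{4}$$
Its sensitivity and breakdown rates are $\gamma_1=K\gamma_0$, $R^+=R$ and $R^-=1/R$. Let $e(K)$ be the largest efficiency in the band, and $e^*(K)$ the largest efficiency in the corresponding class $\Sigma$.

**Theorem 3.** *Let $b=1/2$.*

*(a) As $\eta\to0$,*
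$$\inf\{\rho(\chi):\chi\in C_{1/2},\ \operatorname{eff}(\chi)\ge1-\eta\}\sim\frac2{\gamma_0}\log^2\frac1\eta.$$

*(b) Let $R=R(K)$ satisfy $e^{\gamma_0K}\le R<\infty$. As $K\to\infty$,*
$$\log\frac1{1-e(K)}\sim\sqrt{\frac{\gamma_0K}2},\qquad\log\frac1{1-e^*(K)}\sim\gamma_0K.$$
*Moreover, the most efficient member of $\Sigma$ has $\rho\ge(2\gamma_0-o(1))K^2$.*

So the approximate problem gets the order of the exponent wrong. Its solution respects the sensitivity and both breakdown rates of the band, but exceeds the allowed logarithmic bias by a factor of order at least $K$. The proof locates the violation at a small positive fraction of contamination, where none of the three summaries detects it.

## 5. Concluding remarks

The summaries of BRZ are exactly the exceptional points $0$, $1$ and $\infty$ of the complete problem. They are needed to describe its solution, and Theorem 3 shows that they do not always suffice.

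Admissibility is meant within the monotone scale M-estimates, at the normal model, and for the criteria stated. Theorem 2 does not say how much is gained by replacing an inadmissible score, and the gain may be small. It also ignores smoothness, which is one reason for using the biweight in regression.

We have not treated location M-estimates with a preliminary dispersion estimate. Our proof uses the fact that the solutions of the finite problems are automatically monotone, and this need not hold when the dispersion is estimated.

## Appendix. Proofs

The following lemma collects elementary facts. Part (a) is the argument of Martin and Zamar (1989), and part (d) is essentially due to BRZ. We often use $\log Q(x)\sim-x^2/2$ as $x\to\infty$.

**Lemma 1.** *Let $\chi\in C_b$.*

*(a) Suppose that $\xi\in C_b$, $\xi\ne\chi$, and $\chi-\xi$ is nonnegative on $(0,a)$ and nonpositive on $(a,\infty)$. Then $h_\xi<h_\chi$ on $(1,\infty)$ and $h_\xi>h_\chi$ on $(0,1)$. If $\chi\ne\chi_a$, this applies to $\xi=\chi_a$, and $m<a<M$.*

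*(b) For all $s,y>0$, $\ \max\{\chi(y)Q(sy),\,Q(sI)\}\le h_\chi(s)\le Q(sm)$.*

*(c) As $s\to0$, $\ (1-h_\chi(s))/s\to f(0)I$.*

*(d) $B_\chi^+\le(a/m)B_a^+$, $\ B_\chi^-\ge(a/I)B_a^-$, $\ BR^+=a/m$ and $BR^-=a/I$.*

**Proof:** (a) We have $h_\chi(s)-h_\xi(s)=E(\chi-\xi)(L_s-L_s(a))$. The function $L_s$ is strictly decreasing for $s>1$ and strictly increasing for $s<1$, which gives the inequalities. Since $\chi-\chi_a$ has mean zero, it vanishes on both sides of $a$ or on neither.

(b) Let $T$ have distribution function $\chi$. Then $h_\chi(s)=EQ(sT)$, $T\ge m$ and $ET=I$. The bounds follow because $Q$ is decreasing and convex.

(c) Apply monotone convergence to
$$(1-h_\chi(s))/s=\int_0^\infty(1-\chi(y))f(sy)\,dy.\tag{5}$$

(d) By (1), $h_\chi(B_\chi^\pm)=Q(aB_a^\pm)$. Part (b) gives the two inequalities. It also gives $\liminf B_\chi^+/B_a^+\ge a/y$ for every $y>m$, and hence $BR^+$. Part (c) gives $BR^-$. ∎

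**Proof of Theorem 1:** By (1), $\xi\in C_b$ belongs to $\mathcal F$ if and only if, for all $\epsilon$,
$$h_\xi(u(\epsilon))\le\frac{b-\epsilon}{1-\epsilon},\qquad h_\xi(\ell(\epsilon))\ge\frac b{1-\epsilon}.$$
Given any $\chi\in\mathcal F$, these conditions can be written as
$$h_\xi(r(t))\le h_\chi(t)\quad(t>1),\qquad h_\xi(r(t))\ge h_\chi(t)\quad(0<t<1).\tag{6}$$
They are linear in $\xi$, so $\mathcal F$ is convex. Note that $r(t)\ge t$ for $t>1$ and $r(t)\le t$ for $t<1$.

*Step 1: a maximizer exists.* Any nondecreasing $\xi$ with values in $[0,1]$ satisfies $\xi(0+)\le h_\xi\le\xi(\infty)$. If it also satisfies (6), then letting $t\to\infty$ and $t\to0$ gives $\xi(0+)=0$ and $\xi(\infty)=1$. Hence, by Helly's theorem and dominated convergence, every sequence in $\mathcal F$ has a subsequence converging almost everywhere to a member of $\mathcal F$. The positive quantities $V$ and $\kappa$ converge along this subsequence. So the efficiency attains its maximum.

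*Step 2: $\chi_a$ is not a maximizer.* Take $\xi\in\mathcal F$ different from $\chi_a$. By Lemma 1(a) there is $\delta\in(0,1/2)$ such that $\delta\le\xi\le1-\delta$ near $a$. For small $p$, choose $y_1<a<y_2$ with $P(y_1<Y<a)=P(a<Y<y_2)=p$, and set
$$\xi_p=\chi_a+\delta\,(1_{[y_1,a)}-1_{[a,y_2)}).$$
Lemma 1(a), applied to $\xi$ and $\xi_p$, shows that $\xi_p\in\mathcal F$. Also
$$V(\xi_p)=V(\chi_a)-2p\delta(1-\delta),\qquad\kappa(\xi_p)=\kappa(\chi_a)+O(p^2).$$
Thus $\xi_p$ is more efficient than $\chi_a$ for small $p$.

*Step 3: sufficiency.* Let $\chi\in\mathcal F$ be as in (b), and put $\beta=V(\chi)/\kappa(\chi)$. Since $w\ge2\beta$ and $j<1$, we have $m<M<\infty$. Fix $\xi\in\mathcal F$ and let $\Delta=\xi-\chi$. Then $E\Delta=0$, $\Delta\ge0$ on $(0,m)$ and $\Delta\le0$ on $(M,\infty)$.

For $0\le s<\infty$ and $y>0$, define
$$k_s(y)=\int_m^yt\,e^{(1-s^2)t^2/2}\,dt,\qquad\tilde k_s(y)=k_s(\min\{M,\max\{m,y\}\}).$$
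Since $k_s$ is increasing, $\Delta\tilde k_s\ge\Delta k_s$ pointwise. By (2) and (3),
$$\chi=j\,1_{[m,\infty)}+2\beta\tilde k_1+\int\tilde k_s\,\nu(ds).\tag{7}$$
For every $\xi$ we have $E\Delta k_1=(\kappa(\xi)-\kappa(\chi))/2$.

Let $s\in\Gamma(\chi)$, and take $t_n\to s$ with $d(t_n)\to0$. There are four cases.

- If $s\notin\{0,1,\infty\}$, then $r(t_n)\to s$. Passing to the limit in (6) gives
$$E\Delta k_s=\frac{h_\xi(s)-h_\chi(s)}{s(1-s^2)}\ge0.$$
- If $s=1$, then $\log r(t_n)/\log t_n\to1$. By (6), $|h_\xi(r(t_n))-b|\ge|h_\chi(t_n)-b|$. Dividing by $|\log t_n|$ gives $\kappa(\xi)\ge\kappa(\chi)$, that is, $E\Delta k_1\ge0$.
- If $s=0$, then $r(t_n)/t_n\to1$. By (6) and Lemma 1(c), $I(\xi)\le I(\chi)<\infty$. Therefore $E\Delta k_0=f(0)(I(\chi)-I(\xi))\ge0$.
- If $s=\infty$ and $m>0$, then $r(t_n)/t_n\to1$. By (6) and Lemma 1(b), $\xi(y)Q(y\,r(t_n))\le Q(mt_n)$. This forces $\xi(y)=0$ for all $y<m$, so $E\Delta1_{[m,\infty)}=0$.

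Multiply (7) by $\Delta$ and take expectations. Fubini's theorem applies because $\tilde k_s\ge0$ and $\int\tilde k_s\,\nu(ds)\le1$. We obtain
$$E\Delta\chi\ge2\beta\,E\Delta k_1=\beta(\kappa(\xi)-\kappa(\chi)).$$
Since $V(\chi)=\beta\kappa(\chi)$, it follows that
$$\operatorname{Cov}(\xi,\chi)=V(\chi)+E\Delta\chi\ge\beta\kappa(\xi)>0.$$
Squaring gives the inequality in (c). Correlation one forces $\xi=\chi$, because both scores have limits 0 and 1. So $\chi$ is the unique maximizer.

It remains to show that any maximizer $\chi$ has the form in (b). Write $h=h_\chi$, $\kappa=\kappa(\chi)$ and $\beta=V(\chi)/\kappa$. By Step 2 and Lemma 1(a), $m<M$.

*Step 4: reduction to a projection.* For $\xi\in\mathcal F$, optimality of $\chi$ gives $V(\xi)\ge\beta\kappa(\xi)^2/\kappa$. Hence
$$V(\xi)-2\beta\kappa(\xi)\ge\frac\beta\kappa(\kappa(\xi)-\kappa)^2-\beta\kappa\ge-\beta\kappa,$$
with equality throughout at $\xi=\chi$. On functions with mean $b$, the left side differs by a constant from
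$$J(\xi)=E(\xi(Y)-\beta Y^2)^2.$$
Since $J$ is strictly convex, $\chi$ is its unique minimizer over $\mathcal F$.

*Step 5: finitely many constraints.* Choose $t_1,t_2,\dots$ so that the points $(t_i,r(t_i))$ are dense in the graph of $r$. By continuity of $h_\xi$ and $h$, the inequalities (6) at all the $t_i$ imply (6) at every $t$.

Let $\xi_n$ minimize $J$ over all measurable $\xi$ with $0\le\xi\le1$ and $E\xi=b$ which satisfy (6) at $t_1,\dots,t_n$. Monotonicity is not imposed. This set is convex, closed in $L^2$, and contains $\chi$. Therefore $\xi_n$ exists and $J(\xi_n)\le J(\chi)$.

By Lemma 1(a), $\chi_a$ satisfies the $n$ inequalities strictly. Also, $b$ is interior to the range $[0,1]$ of $E\xi$. Slater's condition thus holds, and Lagrange multipliers exist. That is, $\xi_n$ minimizes $E(\xi^2/2-\xi g_n)$ over $0\le\xi\le1$, where
$$g_n(y)=\alpha_n+\beta y^2-\sum_{i\le n}c_{ni}\operatorname{sgn}(t_i-1)L_{r(t_i)}(y).$$
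Here $c_{ni}\ge0$, and $c_{ni}=0$ unless the $i$th constraint is an equality for $\xi_n$. Pointwise minimization gives
$$\xi_n=\min\{1,\max\{0,g_n\}\}.$$
Since $L_s'(y)=s(1-s^2)\,y\,e^{(1-s^2)y^2/2}$, we have
$$g_n'(y)=y\,w_n(y),\qquad w_n(y)=2\beta+\int e^{(1-s^2)y^2/2}\,\nu_n(ds).\tag{8}$$
The measure $\nu_n$ is nonnegative, and its atoms are points $r(t_i)$ whose constraints are equalities.

In particular $\xi_n$ is nondecreasing. By Helly's theorem, a subsequence converges to a nondecreasing function with mean $b$ which satisfies (6). As in Step 1, this limit belongs to $\mathcal F$. Its value of $J$ is at most $J(\chi)$, so by Step 4 it is $\chi$. From now on we work along this subsequence, and $\xi_n\to\chi$ at the continuity points of $\chi$.

*Step 6: the limiting measure.* Fix $y_0>m$, and choose continuity points $m<y_1<y_2<\min(y_0,M)$. For large $n$, $g_n=\xi_n$ at $y_1$ and $y_2$. By (8), $e^{-y^2/2}w_n(y)$ is nonincreasing in $y$. Therefore
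$$1\ge g_n(y_2)-g_n(y_1)\ge e^{-y_0^2/2}\,w_n(y_0)\,(y_2^2-y_1^2)/2.$$
Consequently
$$\sup_n\int e^{-s^2y_0^2/2}\,\nu_n(ds)<\infty\qquad\text{for every }y_0>m.\tag{9}$$
Along a further subsequence, $\nu_n$ converges vaguely on $[0,\infty)$ to a measure $\nu$. Define $w$ by (3).

For $y>m$, the bound (9) with $m<y_0<y$ makes the contribution of large $s$ to $w_n(y)$ uniformly small. So $w_n\to w$ on $(m,\infty)$, boundedly on compact sets. Since $g_n(y_1)$ converges, $g_n$ converges on $(m,\infty)$ to a function $g$ with $g'(y)=y\,w(y)$. As $\chi>0$ there, $\chi=\min(1,g)$ on $(m,\infty)$. This is (2), with $j=\chi(m+)<1$. If $m=0$ then $j=0$ by Assumption 1.

*Step 7: the support of $\nu$ and the jump.* The inequality $g_n'(y)\ge2\beta y$ has two consequences for large $n$.

(i) There is a constant $C$ such that $\xi_n=1$ on $(C,\infty)$. Indeed, $g_n(y)\ge\beta(y^2-y_1^2)$ for $y>y_1$.

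(ii) If $0<m'<m$, then $\xi_n=0$ on $(0,m']$. Indeed, for a fixed $y\in(m',m)$ we have $\xi_n(y)\to0$, and so $g_n(m')\le\xi_n(y)-\beta(y^2-m'^2)<0$ eventually.

Write $h_n=h_{\xi_n}$. These monotone functions converge pointwise to $h$, and hence uniformly on $(0,\infty)$. By dominated convergence, $h_n'\to h'$ uniformly near 1.

Suppose that, along a subsequence, atoms $s_n=r(\tau_n)$ of $\nu_n$ converge to $s\in[0,\infty]$, and that $m>0$ if $s=\infty$. We claim that $s\in\Gamma(\chi)$. The corresponding constraints are equalities, so
$$h_n(s_n)=h(\tau_n).\tag{10}$$
Uniform convergence gives $\tau_n\to s$. It remains to check that $d(\tau_n)\to0$, which is clear if $s\notin\{0,1,\infty\}$.

- If $s=1$, both $(h_n(s_n)-b)/\log s_n$ and $(h(\tau_n)-b)/\log\tau_n$ tend to $-\kappa$. By (10), $\log s_n/\log\tau_n\to1$.
- If $s=0$, then by (i) and (5), both $(1-h_n(s_n))/s_n$ and $(1-h(\tau_n))/\tau_n$ tend to $f(0)I\in(0,\infty)$. By (10), $s_n/\tau_n\to1$.
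- If $s=\infty$, take $0<m'<m<m''$. By (ii), (10) and Lemma 1(b), $\chi(m'')Q(m''\tau_n)\le Q(m's_n)$. Hence $\limsup s_n/\tau_n\le m''/m'$. Since $s_n\ge\tau_n$ and $m',m''$ are arbitrary, $s_n/\tau_n\to1$.

This proves the claim. Every point of the support of $\nu$ is a limit of atoms of the $\nu_n$, so $\nu$ is carried by $\Gamma(\chi)$.

Finally, suppose that $m>0$ and $\infty\notin\Gamma(\chi)$. By the claim, the atoms of all the $\nu_n$ lie in one bounded set. By (9) their total masses are then bounded. So the $\xi_n$ have a common Lipschitz constant near $m$, and $j=0$. ∎

**Proof of Theorem 2:** The score $\chi_a$ is admissible by Lemma 1(a). For $\chi\ne\chi_a$, consider the band $u=B_\chi^+$, $\ell=B_\chi^-$. It contains $\chi$ and $\chi_a$. By Theorem 1(a), $\chi$ is admissible if and only if it is the most efficient score in this band. Here $d\equiv0$, so $\Gamma(\chi)=[0,\infty]$, and Theorem 1(b) gives (a).

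If $\chi$ is inadmissible, the optimal score $\chi^*$ of this band is strictly more efficient than $\chi$. Any score dominating $\chi^*$ would lie in the band and contradict uniqueness, so $\chi^*$ is admissible. For small $\theta>0$, the score $(1-\theta)\chi^*+\theta\chi_a$ is still more efficient than $\chi$. By Lemma 1(a) and the linearity of $h_\xi$ in $\xi$, its curves are strictly better at every $\epsilon$. ∎

**Proof of Corollary 1:** The six negative statements follow from the reasons given in Table 1, because the function (3) is real analytic and at least $2V/\kappa$ on $(m,\infty)$. For Huber's score, $Y^2/c^2-\chi(Y)=(Y^2/c^2-1)_+$. Taking the covariance with $\chi(Y)$,
$$\kappa/c^2-V=(1-b)\,E(Y^2/c^2-1)_+>0.\tag{11}$$
So (2)–(3) hold with $m=j=0$ and $\nu$ a mass $2/c^2-2V/\kappa$ at $s=1$. ∎

**Proof of Corollary 2:** (a) If $BR^+=\infty$, then $m=0$. By Theorem 2, $\chi(y)\ge\min(1,\beta y^2)$ with $\beta=V/\kappa$. Hence $\liminf_{s\to\infty}s^2h_\chi(s)\ge\beta$. Put $s=B_\chi^+(\epsilon)$ and use (1).

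(b) A score of local order $k$ satisfies $\chi(y)\le Cy^k$ for all $y$, for some constant $C$. Thus $h_\chi(s)=O(s^{-k})$ and $B_\chi^+=O((b-\epsilon)^{-1/k})$. It also has $m=0$, so for $k>2$ it is inadmissible by (a). The admissible score given by Theorem 2(b) obeys the same bound on $B^+$. By (a) again, its explosion breakdown rate is finite.

(c) Huber's score covers $k=2$. For $0<k<2$ let
$$\chi_\theta(y)=\min\{1,\ c_\theta(y^2+\theta y^k)\},$$
with $c_\theta$ chosen so that $E\chi_\theta=b$. As $\theta\to0$, $c_\theta\to c_0$ and $\chi_\theta$ tends to Huber's score. By (11), $V(\chi_\theta)/\kappa(\chi_\theta)<c_\theta$ for small $\theta>0$. The weight function is $2c_\theta+c_\theta\theta k\,y^{k-2}$, and $y^{k-2}$ is a positive multiple of
$$\int_0^\infty x^{-k/2}e^{-xy^2}\,dx.$$
The substitution $x=(s^2-1)/2$, together with a point mass at $s=1$, gives the form (3). ∎

**Proof of Corollary 3:** Define
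$$u(\epsilon)=(1+\epsilon^2(b-\epsilon))\sup_{\xi\in\Sigma}B_\xi^+(\epsilon),\qquad\ell(\epsilon)=(1-\epsilon^2(1-b-\epsilon))\inf_{\xi\in\Sigma}B_\xi^-(\epsilon).$$
By Lemma 1(d), this is a band, and every member of its class $\mathcal F$ has $BR^+\le R^+$ and $BR^-\ge R^-$.

On $\Sigma$ we have $\kappa\ge\kappa_1=\max(b,1-b)/\gamma_1$. Also, $h_\xi''$ is bounded near 1 uniformly in $\xi\in C_b$. Therefore
$$u(\epsilon)\le1+(1-b)\epsilon/\kappa_1+O(\epsilon^2),$$
so every member of $\mathcal F$ has $\kappa\ge\kappa_1$. Thus $\mathcal F\subset\Sigma$, and the reverse inclusion is clear.

The factors in front of the supremum and the infimum ensure that $\Gamma(\chi)\subset\{0,1,\infty\}$ for every $\chi\in\Sigma$. Theorem 1 now gives the result. ∎

Theorem 3 follows from a lower bound and a matching construction. In both we use that, for $b=1/2$,
$$|h_\chi(B_\chi^\pm(\epsilon))-\tfrac12|=x,\quad\text{where }x=\frac\epsilon{2(1-\epsilon)},\qquad|\log B_a^\pm(\epsilon)|\sim2\gamma_0x\quad(x\to0).\tag{12}$$

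**Lemma 2.** *Let $\chi\in C_{1/2}$ have efficiency $1-\eta$, and put $\Lambda=\log(1/\eta)$. As $\eta\to0$, uniformly in $\chi$,*
$$\gamma(\chi)\ge(1-o(1))\Lambda,\qquad\rho(\chi)\ge(2/\gamma_0-o(1))\Lambda^2.$$

**Proof:** Put $c=\kappa(\chi)/2$, so that $\gamma(\chi)=1/(4c)$. Regressing $\chi(Y)$ on $Y^2$ gives, for $\eta\le1/2$,
$$\chi(Y)=\tfrac12+c(Y^2-1)+D,\qquad ED^2=\frac{2c^2\eta}{1-\eta}\le4c^2\eta.$$
Since $\chi\le1$, we have $-D\ge c$ whenever $Y^2\ge2+1/(2c)$. Therefore
$$Q\big(\sqrt{2+1/(2c)}\big)\le4\eta,$$
which gives $1/(4c)\ge(1-o(1))\Lambda$.

For $s\ge1$ we have $EL_s^2=s^2/\sqrt{2s^2-1}\le s$. By the Cauchy–Schwarz inequality,
$$h_\chi(s)=\tfrac12+c(s^{-2}-1)+EDL_s\ge\tfrac12-c-2c\sqrt{\eta s}.$$
Take $s=1/(\eta\Lambda^2)$, and take $\epsilon$ such that $x=c(1+2/\Lambda)$. Then $h_\chi(s)\ge\frac12-x$, so $B_\chi^+(\epsilon)\ge s$. Hence $\log B_\chi^+(\epsilon)\ge\Lambda-2\log\Lambda$. On the other hand, by (12),
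$$\log B_a^+(\epsilon)\sim2\gamma_0c\le(1+o(1))\frac{\gamma_0}{2\Lambda}.$$
The quotient gives the bound on $\rho$. ∎

**Lemma 3.** *For all large $\lambda$ there is $\chi_\lambda\in C_{1/2}$ such that $B^+_{\chi_\lambda}\le e^\lambda B_a^+$, $\ B^-_{\chi_\lambda}\ge e^{-\lambda}B_a^-$ and, as $\lambda\to\infty$,*
$$1-\operatorname{eff}(\chi_\lambda)=O(\lambda^2e^{-\lambda}),\qquad\gamma(\chi_\lambda)\sim\lambda,\qquad\rho(\chi_\lambda)\le(2/\gamma_0+o(1))\lambda^2.$$

**Proof:** Let $c=1/(4\lambda)$ and $m=ae^{-\lambda}$. For $\frac12\le\alpha\le\frac12+c$, define $\chi_\lambda$ and $D$ by
$$\chi_\lambda(y)=1\{y\ge m\}\min\{1,\alpha+c(y^2-1)\}=\alpha+c(y^2-1)-D(y).$$
For large $\lambda$,
$$0\le D(y)\le1\{y<m\}+c(y^2-2\lambda)_+.$$
The density of $Y^2$ at $v\ge1$ is at most $e^{-v/2}$. It follows that, uniformly in $\alpha$,
$$ED+ED^2=O(e^{-\lambda}),\qquad ED(Y)(1+Y^2)e^{Y^2/4}=O(e^{-\lambda/2}).\tag{13}$$
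The mean $\alpha-ED$ is at most $1/2$ for $\alpha=\frac12$ and exceeds $1/2$ for $\alpha=\frac12+c$. So we can choose $\alpha$ with $\chi_\lambda\in C_{1/2}$.

We have $a/m=e^\lambda$ and $I\le\sqrt{2\lambda+1}$. Lemma 1(d) then gives the two bounds on the curves.

Fix $0<\delta<1/2$, and write $h=h_{\chi_\lambda}$. Then $h(s)=\alpha+c(s^{-2}-1)-EDL_s$, and $\partial_sL_s(y)=(1-s^2y^2)e^{(1-s^2)y^2/2}$. By (13), uniformly for $2^{-1/2}\le s\le\delta^{-1/2}$,
$$h'(s)=-(2+o(1))\,c\,s^{-3},\qquad h(s)-\tfrac12=(1+o(1))\,c\,(s^{-2}-1).\tag{14}$$
In particular $\kappa\sim2c$, so $\gamma(\chi_\lambda)\sim\lambda$. Since $V\ge\kappa^2/2$,
$$1-\operatorname{eff}(\chi_\lambda)\le ED^2/V=O(\lambda^2e^{-\lambda}).$$

To bound $\rho$ we distinguish two ranges of $x$. If $x\le(1-2\delta)c$, then (14) shows that both $B^\pm_{\chi_\lambda}(\epsilon)$ lie in $[2^{-1/2},\delta^{-1/2}]$, and that $|\log B^\pm_{\chi_\lambda}(\epsilon)|\le C_\delta\,x/c$ for a constant $C_\delta$. By (12), the two ratios defining $\rho$ are $O(\lambda)$.

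If $x>(1-2\delta)c$, we use $|\log B^\pm_{\chi_\lambda}|\le|\log B_a^\pm|+\lambda$. By (12) and the monotonicity of $|\log B_a^\pm|$, both ratios are at most
$$1+\frac{(1+o(1))\lambda}{2\gamma_0(1-2\delta)c}=\frac{(2+o(1))\lambda^2}{\gamma_0(1-2\delta)}.$$
Since $\delta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3:** (a) Lemma 2 gives the lower bound. Lemma 3 with $\lambda=\log(1/\eta)+3\log\log(1/\eta)$ gives the upper bound.

(b) Fix $0<\delta<1$. For large $K$, Lemma 3 and $R\ge e^{\gamma_0K}$ show that $\chi_\lambda$ lies in the band (4) when $\lambda=(1-\delta)\sqrt{\gamma_0K/2}$. They also show that it lies in $\Sigma$ when $\lambda=(1-\delta)\gamma_0K$. This gives both lower bounds on the exponents, and shows that $e(K)$ and $e^*(K)$ tend to one.

Every score in the band has $\rho\le K$, and every score in $\Sigma$ has $\gamma\le\gamma_0K$. Lemma 2 therefore gives the matching upper bounds. Finally, the most efficient member of $\Sigma$ has $\Lambda\sim\gamma_0K$, and Lemma 2 yields $\rho\ge(2\gamma_0-o(1))K^2$. ∎
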